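# The Convergence Rate of ScaLA: Counterexamples, a Sharp Repair, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

ScaLA trains a model against adversarial noise using large batches and layer-wise normalized steps. Its convergence theorem asserts that, after $T$ steps with an $\epsilon$-accurate adversary, the expected squared gradient of the Moreau envelope is $O(\epsilon+\kappa_\alpha/\sqrt T)$. This theorem cannot be proved as stated, because it is false. The method can stall on a convex problem in two variables, with exact gradients and an exact adversary.

We give short, self-contained proofs of two corrected statements. With a positive lower clipping constant and a cap on the trust ratio, the full claimed rate holds under the original assumptions on the problem. The cap cannot be enlarged by any factor greater than one. Without the cap, the rate is $O(\sqrt\epsilon+1/\sqrt T)$ if there is a single layer or the maximized objective is smooth, and the square root is necessary.

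## 1 Introduction

Adversarial training minimizes a function $g(x)=\max_y f(x,y)$. Such a function may have kinks even when $f$ is smooth, so progress is usually measured by the gradient of its Moreau envelope. Large-batch training often normalizes the gradient of each layer separately. The ScaLA method of Zhang, Uma Naresh and He (2022) combines the two techniques.

Their main theorem (Theorem 4.1, stated formally as Theorem D.3) claims that a uniformly chosen iterate $\bar x$ satisfies

$$
\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2\le 4\epsilon\|\alpha\|_\infty+\frac{2\kappa_\alpha\mathcal D\mathcal G}{\sqrt T}. \tag{1}
$$

The learning rate is $1/(\mathcal U\sqrt T)$, and the batch size $b$ is proportional to $T$. Section 3 recalls the notation. Their argument is a long coordinate-by-coordinate comparison of normalized gradients.

We do not prove (1): both it and its $O(\cdot)$ version are false. Our contributions are as follows. **(1)** We give counterexamples to convergence, to the linear dependence on $\epsilon$, and to the constant in (1). **(2)** For $\mathcal L>0$ and a capped update, we prove

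$$
\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2\le 4\epsilon\|\alpha\|_\infty+2\kappa_\alpha\mathcal G\left(\frac{\mathcal U}{\mathcal L}\cdot\frac{\mathcal D+\|\alpha\|_1}{\sqrt T}+\frac{\|\sigma\|_1}{\sqrt b}\right). \tag{2}
$$

With $b=T$ this is the claimed rate, for the same learning rate and output rule. The proof consists of one elementary lemma, one projection and one telescoping sum. **(3)** For the unmodified update, we determine the correct order in $\epsilon$ in two cases where the method does converge.

## 2 Background and Related Work

Davis and Drusvyatskiy (2018) analyzed the stochastic subgradient method for weakly convex functions by using the Moreau envelope as a potential. Jin, Netrapalli and Jordan (2020) extended the argument to an $\epsilon$-approximate maximization oracle. These are the closest earlier proofs, and Lemma B.1 below is their argument in a weighted norm. Weighted envelopes appear in Nazari et al. (2020), and Mai and Johansson (2021) analyze gradient clipping for weakly convex functions. We claim no novelty for the envelope technique.

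Sign-based methods are known to fail at kinks. Our first counterexample is a translate of Counterexample 2 of Karimireddy et al. (2019), written as a minimax problem. Parshakova et al. (2026) use the same function against Muon. Both papers restore convergence by error feedback. We instead cap the trust ratio, a device used in NVIDIA's LARC and studied experimentally by Fong et al. (2020). What we add is the exact threshold at which a cap gives the ScaLA rate.

For smooth objectives, You et al. (2020) analyze layer-wise normalization with batch size proportional to $T$. G. Zhang et al. (2022) treat adversarial training with a strongly concave inner problem, measuring the oracle error by a gradient norm. The smooth case of Theorem B.3 follows this line and uses an inequality of the kind in Cutkosky and Mehta (2020). We know of no earlier correction of the ScaLA theorem, and of no earlier form of the $\sqrt\epsilon$ lower bound in Proposition 3.2.

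## 3 Challenges and Motivation

**Setting.** The parameter $x=(x^1,\dots,x^h)\in\mathbb R^n$ is split into $h$ groups, indexed by superscripts. Let $f(x,y)=\mathbb E_\xi f(x,y,\xi)$, and suppose that $g(x)=\max_{y\in\mathbb Y}f(x,y)$ is finite and bounded below. At step $t$ an oracle returns $y_t$. A batch of size $b$ then gives an estimate $\widehat v_t=v_t+\Delta_t$ of $v_t=\nabla_xf(x_t,y_t)$. The assumptions of the ScaLA theorem are:

- **(A1)** $\|\nabla^i_xf(x,y)-\nabla^i_xf(z,y)\|\le\alpha_i\|x^i-z^i\|$, with $\alpha_i>0$.
- **(A2)** $\|\nabla_x^if(x,y)\|\le\mathcal G$.
- **(A3)** The estimate is unbiased, and $\mathbb E\|\Delta_t^i\|^2\le\sigma_i^2/b$.
- **(A4)** $f(x_t,y_t)\ge g(x_t)-\epsilon$.

The ScaLA paper writes (A2) as $\|\nabla_xf\|_\infty\le\mathcal G$ and uses it to bound group norms. If it is read entrywise, multiply $\mathcal G$ in our positive results by the square root of the largest group dimension. Our counterexamples have scalar groups, so they apply under either reading.

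Put $\|w\|_\alpha^2=\sum_i\alpha_i\|w^i\|^2$, $\alpha_{\min}=\min_i\alpha_i$ and $\kappa_\alpha=\|\alpha\|_\infty/\alpha_{\min}$. The envelope and the initial gap are

$$
\phi(x):=g_{1/2\alpha}(x)=\min_z\big\{g(z)+\|z-x\|_\alpha^2\big\},\qquad \mathcal D=\phi(x_0)-\inf g .
$$

The minimizer $\widehat x$ is unique, and $\nabla^i\phi(x)=2\alpha_i(x^i-\widehat x^i)$ (Lemma B.1).

Given $0\le\mathcal L<\mathcal U$, let $\nu_t^i=\max\{\mathcal L,\min\{\|x_t^i\|,\mathcal U\}\}$. The ScaLA update is

$$
x_{t+1}^i=x_t^i-\eta\,\frac{\nu_t^i}{\|\widehat v_t^i\|}\,\widehat v_t^i. \tag{3}
$$

The factor $\nu_t^i/\|\widehat v_t^i\|$ is called the *trust ratio*. A group with $\widehat v_t^i=0$ does not move. As in the original proof, $\bar x$ is uniform among $x_0,\dots,x_{T-1}$.

All our examples have exact gradients, so the batch size plays no role in them.

**Kink analysis.** Normalizing the groups separately can remove the only direction of progress.

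**Proposition 3.1.** *Let $h=2$, $0<\theta<1$, $\mathbb Y=\{-1,1\}^2$ and*

$$
f(x,y)=y_1(x^1-x^2)+\theta y_2(x^1+x^2+1).
$$

*With an exact oracle, (A1)–(A4) hold with $\alpha=(1,1)$, $\mathcal G=1+\theta$ and $\epsilon=0$. If $x_0^1+x_0^2=0$, then for all learning rates and clipping constants the iterates of (3) satisfy $\|\nabla\phi(x_t)\|^2\ge2\theta^2$ for every $t$.*

*Proof.* The gradient $(y_1+\theta y_2,\,-y_1+\theta y_2)$ has signs $(y_1,-y_1)$. On the line $x^1+x^2=0$ the two values of $\nu$ agree, so the iterates stay on that line.

For $x$ on the line, put $s=z^1+z^2$ and $r=z^1-z^2$. Then

$$
g(z)+\|z-x\|^2=\Big[\theta|s+1|+\tfrac12s^2\Big]+\Big[|r|+\tfrac12(r-x^1+x^2)^2\Big].
$$

The first bracket is minimized at $s=-\theta$. Hence the coordinates of $\nabla\phi(x)=2(x-\widehat x)$ sum to $2\theta$, and Cauchy–Schwarz gives the bound. ∎

This refutes both versions of the theorem. Appendix A shows the same failure for the squared-loss regularizer that ScaLA uses.

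**Oracle error analysis.** Even with one group and smooth $g$, the error term is not linear in $\epsilon$. An inexact oracle can lead the iterate up gentle slopes, and normalization then makes it descend steep slopes at the same speed.

**Proposition 3.2.** *For each $0<\epsilon\le1$ there is a problem on $\mathbb R$ satisfying (A1)–(A4), with $\alpha=\mathcal G=2$, $\mathcal D\le1$ and $g'$ 1-Lipschitz, on which (3) with $\eta=1/(\mathcal U\sqrt T)$ satisfies*

$$
\liminf_{T\to\infty}\mathbb E\,\phi'(\bar x)^2\ge\sqrt\epsilon/20 .
$$

*Proof.* Let $\delta=\sqrt\epsilon/2$ and $\Lambda(x)=\max\{0,\,1-\operatorname{dist}(x,\delta^{-1}\mathbb Z)\}$. Take $\mathbb Y=\mathbb R$ and

$$
g(x)=\int_0^x(\delta-\Lambda(s))\,ds,\qquad f(x,y)=g(x)-1+\cos(x-y).
$$

Over one period, of length $1/\delta\ge2$, the means of $\Lambda$ and $\Lambda^2$ are $\delta$ and $2\delta/3$. So $g$ is periodic. Since $g'\le\delta$, its oscillation is at most 1, which gives $\mathcal D\le1$. Also $|g'|\le1$ and $g'$ is 1-Lipschitz, which gives (A1) and (A2).

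Let the oracle return $y=x-\arcsin\sqrt\epsilon$. Its error is $1-\sqrt{1-\epsilon}\le\epsilon$, and $v_t=g'(x_t)-2\delta<0$ at every step. Starting from $x_0=\mathcal U$, we therefore have $x_t=\mathcal U+t/\sqrt T$.

The average of $g'(x_t)^2$ is a Riemann sum. It differs by $O(T^{-1/2})$ from the mean of $(g')^2$ over $[\mathcal U,\mathcal U+\sqrt T]$. It thus tends to the mean over one period, which is $2\delta/3-\delta^2\ge\delta/6$.

Finally, $\phi'(x)=4(x-\widehat x)=g'(\widehat x)$, so $|g'(x)|\le|g'(\widehat x)|+|x-\widehat x|=\frac54|\phi'(x)|$. The lower limit is at least $\frac{16}{25}\cdot\frac\delta6\ge\sqrt\epsilon/20$. ∎

**Constant analysis.** If $\mathcal L=0$, the point $x_0=0$ never moves, whatever $f$ is. A guarantee for all starting points therefore needs $\mathcal L>0$.

For $\mathcal L>0$, take $f(x,y)=xy$, $\mathbb Y=\{-1,1\}$, $\alpha=\mathcal G=1$, $x_0=0$ and an exact oracle. Then $\mathcal D=\epsilon=0$, so the right side of (1) vanishes. But $x_1=\pm\eta\mathcal L$ is not stationary for the envelope of $|x|$, so the left side is positive for $T\ge2$. The bound needs a term that survives when $\mathcal D=0$.

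**Where the original proof fails.** Its step $E_1$ pulls the largest weight $\alpha_i/\|v_t^i\|$ out of a sum whose terms can be negative. Its step $E_3$ reverses the sign of the noise term. The batch size is then chosen so that this term cancels the second-order term of the descent inequality.

## 4 The Proposed Method

### 4.1 Capping the Trust Ratio

Both propositions exploit the large trust ratio that (3) assigns to a small gradient. Assume $\mathcal L>0$, and bound that ratio from above:

$$
x_{t+1}^i=x_t^i-\eta\,\min\left\{\frac{\nu_t^i}{\|\widehat v_t^i\|},\ \frac c{\alpha_i}\right\}\widehat v_t^i,\qquad c=\frac{\mathcal L\,\alpha_{\min}}{\mathcal G}. \tag{4}
$$

The oracle, the gradient estimate and the output rule are unchanged.

This is a substantive change to the method. The cap is active whenever $\|\widehat v_t^i\|\le\mathcal G$, so (4) is a preconditioned gradient step with group-wise clipping. It also requires $\mathcal G$ and the ratios of the $\alpha_i$ to be known. However, no larger multiple of this cap works.

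**Proposition 4.1.** *Replace $c$ in (4) by $Kc$, where $K>1$. There is a problem satisfying (A1)–(A4) with $\epsilon=0$ on which $\|\nabla\phi(x_t)\|^2\ge2\big(\frac{K-1}{K+1}\big)^2$ for all $t$ and all $0<\eta\le1$.*

*Proof.* Use Proposition 3.1 with $\theta=(K-1)/(K+1)$ and $x_0=0$. Under (3), the iterate moves from $0$ to one of $\pm\eta\mathcal L(1,-1)$. There the oracle returns $y_1=\operatorname{sign}(x^1-x^2)$, and the iterate moves back to $0$. Thus $\nu_t^i=\mathcal L$ throughout, and every trust ratio is at most $\mathcal L/(1-\theta)=K\mathcal L/(1+\theta)=Kc$. The enlarged cap never changes a step. ∎

### 4.2 Convergence Guarantees

**Theorem 4.2 (Informal; details in Appendix B).** *Assume (A1)–(A4) and $\mathcal L>0$. Take $\eta=1/(\mathcal U\sqrt T)$ and $b=T$.*

1. *The capped update (4) satisfies $\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2=O(\epsilon+\kappa_\alpha/\sqrt T)$.*
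2. *For $\epsilon\le1$, the original update (3) satisfies $\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2=O(\sqrt\epsilon+1/\sqrt T)$ if $h=1$ or if $g$ has a Lipschitz gradient.*

The first part rests on one observation. Up to a fixed factor, the step in (4) is the projection of $\widehat v_t^i$ onto a ball that contains $v_t^i$. Such a projection cannot increase the estimation error, so normalized vectors never have to be compared.

## 5 Evaluation

Our evaluation is theoretical. The table gives worst-case bounds on $\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2$ for $\mathcal L>0$, $b=T$ and $\epsilon\le1$.

| Update | Extra assumption | Bound | Obstruction |
|---|---|---|---|
| Original (3) | none | does not tend to 0, even for $\epsilon=0$ | Proposition 3.1 |
| Original (3) | $h=1$, or $g$ smooth | $O(\sqrt\epsilon+1/\sqrt T)$ | $\sqrt\epsilon$ is necessary (Proposition 3.2) |
| Capped (4) | none | $4\epsilon\Vert\alpha\Vert_\infty+O(\kappa_\alpha/\sqrt T)$ | no larger $c$ works (Proposition 4.1) |

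**Comparison with the claimed bound.** The oracle term in (2) is exactly that of (1). The other term gains a factor $\mathcal U/\mathcal L$ and the summands involving $\|\alpha\|_1$ and $\|\sigma\|_1$. The last example of Section 3 also applies to (4), so some additional summand is needed. We do not claim that these constants are optimal.

**Comparison of hypotheses.** Bound (2) holds for every batch size, whereas the original batch size is defined through a quantity $\mathcal Z$ that depends on the whole trajectory. Our proofs also use (A1) only through the convexity of $f(\cdot,y)+\frac12\|\cdot\|_\alpha^2$. That weaker condition allows the layers to interact, which (A1) as written does not.

## 6 Conclusions and Future Directions

The ScaLA theorem fails for the update it describes. Its rate holds, with a short proof, once the trust ratio is capped at a sharp threshold. These worst-case results do not bear on the experiments reported for ScaLA. It would be useful to find conditions weaker than smoothness of $g$ under which the uncapped method converges with many layers.

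## Appendix A. Additional Results

For regression, ScaLA adds the regularizer $(\Phi(x,\xi)-\Phi(x,y))^2$ to a training loss, where $\Phi$ is the model and $y$ ranges over an $\ell_\infty$ ball around the input $\xi$. This special form does not rescue the theorem.

Take $\xi=0$, $\mathbb Y=[-1,1]$ and the training loss $\sin x^1+\sin x^2$. With $S=\sin x^1-\sin x^2$, let $\Phi(x,y)=y\sqrt{5+2yS}$. Then

$$
f=\sin x^1+\sin x^2+y^2(5+2yS),\qquad g=\sin x^1+\sin x^2+5+2|S|.
$$

With exact gradients and an exact oracle, (A1)–(A4) hold with $\alpha=(3,3)$, $\mathcal G=3$ and $\epsilon=0$.

At $x=(s,-s)$ with $|s|\le\frac12$, the maximizer is $y=\operatorname{sign}s$, with either sign allowed at $s=0$. The gradient is $(1+2y,\,1-2y)\cos s$, so (3) replaces $s$ by $s-\eta\nu y$. If $\eta\,\mathcal U\le\frac12$, iterates that start on this segment stay on it.

Let $q=\nabla\phi(x)$ at a point of the segment. Lemma B.1(a) gives $|\widehat x^i-x^i|=|q^i|/6\le\frac12$, so $\cos\widehat x^i\ge\frac12$. Along the curve $z^i(\tau)=\arcsin(\sin\widehat x^i+\tau)$ we have $g(z(\tau))=g(\widehat x)+2\tau$. Since $g(z(\tau))+\|z(\tau)-x\|_\alpha^2$ is minimal at $\tau=0$, differentiation gives

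$$
2=\sum_i\frac{q^i}{\cos\widehat x^i}\le2\sqrt2\,\|q\|.
$$

Hence $\|\nabla\phi(x_t)\|^2\ge\frac12$ for every $t$.

## Appendix B. Convergence Analysis

**Assumptions.** We assume (A1)–(A4). In the two theorems, $\mathcal L>0$ and $\eta=1/(\mathcal U\sqrt T)$. Under either update, each group then moves by at most $\eta\,\mathcal U=1/\sqrt T$, so

$$
\|x_{t+1}-x_t\|_\alpha^2\le\|\alpha\|_1/T. \tag{5}
$$

By (A3) and Jensen's inequality, $\mathbb E\|\Delta_t^i\|\le\sigma_i/\sqrt b$.

The following lemma contains everything we need about the envelope.

**Lemma B.1.** *At every $x$, the minimizer $\widehat x$ is unique and $q=\nabla\phi(x)$ exists. Moreover:*

*(a) $q^i=2\alpha_i(x^i-\widehat x^i)$ and $\|q^i\|\le\mathcal G$.*

*(b) $\phi(x+w)\le\phi(x)+\langle q,w\rangle+\|w\|_\alpha^2$ for all $w$.*

*(c) If $f(x,y)\ge g(x)-\epsilon$ and $v=\nabla_xf(x,y)$, then*

$$
\sum_i\frac{\langle q^i,v^i\rangle}{\alpha_i}\ge\frac{\|q\|^2}{2\|\alpha\|_\infty}-2\epsilon .
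$$

*Proof.* By (A1), $f(\cdot,y)+\frac12\|\cdot\|_\alpha^2$ has a monotone gradient and is therefore convex. Its maximum over $y$, namely $g+\frac12\|\cdot\|_\alpha^2$, is convex too. So $g+\|\cdot-x\|_\alpha^2$ is 1-strongly convex in the norm $\|\cdot\|_\alpha$ and has a unique minimizer $\widehat x$.

Put $d=x-\widehat x$ and define $q^i=2\alpha_id^i$. Expanding the square in $\phi(x+w)\le g(\widehat x)+\|d+w\|_\alpha^2$ gives (b). The function

$$
\phi(x)+\|x\|_\alpha^2=\min_z\Big\{g(z)+\tfrac12\|z\|_\alpha^2+\tfrac12\|z-2x\|_\alpha^2\Big\}
$$

is convex, being a partial minimum of a jointly convex function. By (b), a quadratic touches it from above at $x$. It is therefore differentiable there, and $\nabla\phi(x)=q$. By (A2), $g$ is $\mathcal G$-Lipschitz in each group, and so is $\phi=\min_w\{g(\cdot+w)+\|w\|_\alpha^2\}$. This proves (a).

For (c), convexity of $f(\cdot,y)+\frac12\|\cdot\|_\alpha^2$ gives, for every $z$,

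$$
g(z)\ge f(z,y)\ge g(x)-\epsilon+\langle v,z-x\rangle-\tfrac12\|z-x\|_\alpha^2. \tag{6}
$$

Strong convexity at the minimizer gives $g(x)\ge g(\widehat x)+\frac32\|d\|_\alpha^2$. Adding (6) at $z=\widehat x$ yields $\langle v,d\rangle\ge\|d\|_\alpha^2-\epsilon$. Substitute $d^i=q^i/(2\alpha_i)$ and use $\alpha_i\le\|\alpha\|_\infty$. ∎

We can now prove the claimed rate for the capped update.

**Theorem B.2 (Capped group-wise descent with an approximate maximization oracle).** *For all $T,b\ge1$, the update (4) satisfies*

$$
\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2\le 4\epsilon\|\alpha\|_\infty+2\kappa_\alpha\mathcal G\left(\frac{\mathcal U}{\mathcal L}\cdot\frac{\mathcal D+\|\alpha\|_1}{\sqrt T}+\frac{\|\sigma\|_1}{\sqrt b}\right).
$$

*Proof.* Write (4) as $x_{t+1}^i=x_t^i-(\eta c/\alpha_i)\,w_t^i$. Here $w_t^i$ is the projection of $\widehat v_t^i$ onto the ball about $0$ of radius $\alpha_i\nu_t^i/c\ge\mathcal G$. That ball contains $v_t^i$, so $\|w_t^i-v_t^i\|\le\|\Delta_t^i\|$.

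Let $q_t=\nabla\phi(x_t)$. By Lemma B.1(b) and (5), followed by parts (c) and (a),

$$
\begin{aligned}
\phi(x_{t+1})-\phi(x_t)
&\le-\eta c\sum_i\frac{\langle q_t^i,w_t^i\rangle}{\alpha_i}+\frac{\|\alpha\|_1}T\\
&\le-\eta c\left(\frac{\|q_t\|^2}{2\|\alpha\|_\infty}-2\epsilon-\frac{\mathcal G}{\alpha_{\min}}\sum_i\|\Delta_t^i\|\right)+\frac{\|\alpha\|_1}T .
\end{aligned}
$$

Sum over $t<T$, use $\phi(x_T)\ge\inf g$, and take expectations:

$$
\frac{\mathbb E\|\nabla\phi(\bar x)\|^2}{2\|\alpha\|_\infty}\le2\epsilon+\frac{\mathcal D+\|\alpha\|_1}{\eta cT}+\frac{\mathcal G\|\sigma\|_1}{\alpha_{\min}\sqrt b}.
$$

Since $\eta cT=\mathcal L\alpha_{\min}\sqrt T/(\mathcal U\mathcal G)$, this is the stated bound. ∎

The second theorem concerns the original update. The example in Proposition 3.2 belongs to both of its cases, so the order $\sqrt\epsilon$ cannot be improved in either.

**Theorem B.3 (Uncapped descent).** *For all $T,b\ge1$, the update (3) satisfies the following.*

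*(i) If $h=1$, then*

$$
\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2\le\frac{\mathcal G\mathcal U}{\mathcal L}\left(8\sqrt{\alpha\epsilon}+\frac{3(\mathcal D+\alpha)}{\sqrt T}+\frac{8\sigma}{\sqrt b}\right).
$$

*(ii) If $g$ has a $\beta$-Lipschitz gradient, then $\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2\le4\epsilon\|\alpha\|_\infty+2\kappa_\alpha\mathcal G R$, where*

$$
R=\frac{\mathcal U}{\mathcal L}\left(\sqrt{2h(\|\alpha\|_\infty+\beta)\epsilon}+\frac{g(x_0)-\inf g+\beta h/2}{\sqrt T}+\frac{2\|\sigma\|_1}{\sqrt b}\right).
$$

*Proof.* We drop the index $t$ where possible. Let $q=\nabla\phi(x_t)$ and $u^i=\widehat v^i/\|\widehat v^i\|$, with $u^i=0$ if $\widehat v^i=0$.

(i) Put $p=\|q\|\le\mathcal G$ and $\tau=2\sqrt{\alpha\epsilon}+2\|\Delta\|$. If $p>\tau$, then $\|\widehat v\|\le\mathcal G+p/2\le3\mathcal G/2$, and Lemma B.1(c) gives

$$
\langle q,\widehat v\rangle\ge\tfrac12p^2-2\alpha\epsilon-p\|\Delta\|\ge\tfrac12p(p-\tau)>0.
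$$

If $p\le\tau$, then $\nu\langle q,u\rangle\ge-\mathcal U\tau$ and $p(p-\tau)\le0$. So in both cases

$$
\nu\langle q,u\rangle\ge\frac{\mathcal L\,p(p-\tau)}{3\mathcal G}-\mathcal U\tau\ge\frac{\mathcal Lp^2}{3\mathcal G}-\frac43\,\mathcal U\tau .
$$

By Lemma B.1(b) and (5), the sum of $\eta\nu\langle q,u\rangle$ over $t<T$ is at most $\mathcal D+\alpha$. Divide by $\eta T$, take expectations, and use $\mathbb E\tau\le2\sqrt{\alpha\epsilon}+2\sigma/\sqrt b$.

(ii) Put $e=v-\nabla g(x_t)$ and $M=\|\alpha\|_\infty+\beta$. Comparing (6) with the quadratic upper bound for $g$ gives $\langle e,w\rangle\le\epsilon+\frac M2\|w\|^2$ for all $w$. The choice $w=e/M$ gives $\|e\|\le\sqrt{2M\epsilon}$.

Also $\langle v^i,u^i\rangle\ge\|\widehat v^i\|-\|\Delta^i\|\ge\|v^i\|-2\|\Delta^i\|$. Smoothness of $g$ now yields

$$
g(x_{t+1})-g(x_t)\le-\eta\mathcal L\sum_i\|v^i\|+\eta\,\mathcal U\Big(2\sum_i\|\Delta^i\|+\sqrt{2hM\epsilon}\Big)+\frac{\beta h}{2T}.
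$$

Summing over $t<T$ and taking expectations gives $\frac1T\sum_t\mathbb E\sum_i\|v_t^i\|\le R$. Finally, Lemma B.1(c) and (a) give

$$
\|q\|^2\le4\epsilon\|\alpha\|_\infty+2\kappa_\alpha\mathcal G\sum_i\|v^i\|,
$$

and averaging this inequality completes the proof. ∎
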